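\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{ADMM with an Oscillating Penalty:\\ Optimal Rates at Every Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterates of the Alternating Direction Method of Multipliers (ADMM) have a worst-case rate of order $1/\sqrt t$. The optimal rate $O(1/t)$ is usually obtained by adding averaging, momentum or anchoring. We show that an explicit oscillating penalty sequence suffices. If one block is Lipschitz and the solution set is bounded, the objective error and the feasibility violation are $O(1/t)$ at \emph{every} iteration, without knowledge of a horizon. No monotone penalty sequence can guarantee $o(t^{-3/4})$. Oscillating penalties also give a Karush--Kuhn--Tucker (KKT) residual of $O(1/t)$ at a prescribed iteration whenever one block has a compact domain. On sharp problems with a Lipschitz block, they reduce the dependence on the condition number from quadratic to linear.
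\end{abstract}

\section{Introduction}
ADMM \cite{gm75,gm76} is a standard method for convex problems in which two simple terms are coupled by a linear constraint \cite{boyd}. Its averaged iterates converge at the rate $O(1/t)$ \cite{hy12}. Ouyang, He and Gray \cite{ohg} expressed this rate in terms of objective value and feasibility violation, and extended the analysis to stochastic objectives. The order $1/t$ is optimal for methods built on the two proximal maps \cite{ws,ll}.

In practice one uses the current iterate, since averaging destroys sparsity and low rank. Its guarantees are weaker. For a fixed penalty, He and Yuan \cite{hy15} bounded the squared residuals by $O(1/t)$. Davis and Yin \cite{dy} proved an $o(1/\sqrt t)$ rate for objective value and feasibility, and showed that the exponent is sharp. Chen et al.\ \cite{chen} recently showed that the KKT residual can be of order $1/\sqrt t$ even after uniform averaging. Faster rates have been obtained by changing the method. Momentum gives $O(1/t)$ for objective value and feasibility \cite{ll,tz,st}. Halpern-type schemes give $O(1/t)$ for the residuals \cite{kim,chen}. Restarting from averages improves the linear rate on sharp problems \cite{ahll}.

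For other methods, stepsizes alone are known to help. Stepsizes that decay towards a known horizon make the last subgradient iterate optimal \cite{jnn,zg}. Nonmonotone stepsizes accelerate gradient descent \cite{ap} and gradient descent--ascent \cite{zrl,sa}. Guarantees that hold at all iterations are harder to obtain. For gradient descent some such acceleration is possible \cite{zldc}, but no predetermined positive schedule achieves $o(t^{-4/3})$ \cite{tfzh}, while momentum achieves $O(t^{-2})$. For ADMM, the classical theory of varying penalties requires summable relative changes \cite{hyw}, so the penalty is asymptotically constant.

\subsection{Anytime Setting for ADMM}
We study the noise-free case of the problem in \cite{ohg}:
\begin{equation}\label{eq:problem}
\min_{x\in\X,\ y\in\Y}\ \theta_1(x)+\theta_2(y)\quad\text{s.t. } Ax+By=b .
\end{equation}
Here $\theta_1,\theta_2$ are real-valued convex functions, $\X,\Y$ are closed convex sets, and $b\in\R^m$. Neither smoothness nor strong convexity is assumed. With $u=(x,y)$ and $\theta(u)=\theta_1(x)+\theta_2(y)$, we use the error measure of \cite{ohg},
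\[
\Err_\rho(u)\equiv\theta(u)-\theta(u_*)+\rho\|Ax+By-b\| .
\]
When $\rho$ is at least twice the norm of an optimal multiplier, it bounds both $|\theta(u)-\theta(u_*)|$ and $\frac\rho2\|Ax+By-b\|$. We call a guarantee \emph{anytime} if it holds for the iterate $u_t$ at every $t$, under one penalty sequence fixed in advance.

\subsection{Our Contributions}
We leave the ADMM updates unchanged and choose only the penalties.
\begin{enumerate}[(i)]
\item With one Lipschitz block, a universal penalty sequence gives the anytime rate $\Err_\rho(u_t)=O(1/t)$. At most a factor $\log t$ is lost if the solution set is unbounded (Theorem \ref{thm:any}). Thus ADMM, unlike gradient descent, reaches the optimal rate at all iterations through stepsizes alone.
\item With $\X$ compact, as in \cite{ohg}, and any second block, the KKT residual at a prescribed iteration is $O(1/t)$ (Theorem \ref{thm:compact}). This is the order attained by Halpern acceleration.
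\item On sharp problems with a Lipschitz block, the iteration count is linear in the condition number. For a fixed penalty it can be quadratic (Theorem \ref{thm:sharp}).
\item The anytime rate requires oscillation: no monotone sequence achieves $o(t^{-3/4})$ (Theorem \ref{thm:lower}).
\end{enumerate}
The main new tool is an inequality that relates the change of the residuals under a varying penalty to the change of a Lagrangian (Lemma \ref{lem:energy}).

\subsection{Notations}
All norms are Euclidean. The letter $C$ denotes absolute constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For the iterates of Alg.~\ref{alg:admm} we write
\[
P_k\equiv\|Ax_k+By_k-b\|,\qquad Q_k\equiv\beta_k\|B(y_k-y_{k-1})\|,\qquad E_k\equiv\beta_kP_k^2+Q_k^2/\beta_k .
\]
We call $P_k$ and $Q_k$ the primal and dual residuals, and $E_k$ the energy. We also put $D_t\equiv\max_{0\le k\le t}\|B(y_k-y_*)\|$.

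\subsection{Assumptions}
Each result uses Assumption \ref{as:kkt} and one of the other two.

\begin{assumption}\label{as:kkt}
The subproblems of Alg.~\ref{alg:admm} have solutions. There is a KKT point $(x_*,y_*,\lambda_*)$: the pair $u_*=(x_*,y_*)$ is feasible and minimizes $\theta(u)-\ip{\lambda_*}{Ax+By}$ over $\X\times\Y$.
\end{assumption}

\begin{assumption}[Lipschitz block]\label{as:lip}
$\X=\R^m$, $A=I$, and $\theta_1$ is $M$-Lipschitz, with $M>0$.
\end{assumption}

\begin{assumption}[Compact block]\label{as:compact}
$\X$ is compact.
\end{assumption}

Under Assumption \ref{as:lip} the problem is $\min_{y\in\Y}\theta_1(b-By)+\theta_2(y)$. This includes the generalized lasso, total variation problems and support vector machines.

\section{ADMM with an Oscillating Penalty}
Alg.~\ref{alg:admm} is the classical method, with penalty $\beta_k$ at iteration $k$.

\begin{algorithm}
\caption{\textsf{ADMM}}\label{alg:admm}
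\begin{algorithmic}
\STATE [0.] Choose $y_0$ and set $\lambda_0=0$.
\FOR{$k=1,2,\ldots$}
\STATE [1.] $x_k\leftarrow\arg\min_{x\in\X}\big\{\theta_1(x)+\frac{\beta_k}{2}\|Ax+By_{k-1}-b-\lambda_{k-1}/\beta_k\|^2\big\}$.
\STATE [2.] $y_k\leftarrow\arg\min_{y\in\Y}\big\{\theta_2(y)+\frac{\beta_k}{2}\|Ax_k+By-b-\lambda_{k-1}/\beta_k\|^2\big\}$.
\STATE [3.] $\lambda_k\leftarrow\lambda_{k-1}-\beta_k(Ax_k+By_k-b)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our penalties are built from one sequence. Put $w_1=1$ and
\begin{equation}\label{eq:w}
w_k\equiv\left(\frac{1+|k-3n|}{1+n}\right)^4\qquad\text{for } 2n\le k\le4n,\quad n=1,2,4,8,\ldots
\end{equation}
It equals $1$ at every power of two, and falls to order $k^{-4}$ halfway between consecutive powers.

The idea is as follows. On the slow instances of ADMM, the error rotates between the primal variable and the multiplier with very little damping. Raising the penalty slowly makes the primal amplitude smaller and the multiplier amplitude larger. A Lipschitz block limits the multiplier amplitude, so a very large penalty removes most of the rotation. The penalty must then come down again so that the primal variable can make progress. If it comes down slowly, the rotation does not return. For a compact block, the two variables exchange roles.

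One analysis covers both cases. Let $\tilde\lambda_k\equiv\lambda_k+\beta_kB(y_k-y_{k-1})$ and
\[
\psi_1(\lambda)\equiv\sup_{x\in\X}\{\ip{\lambda}{Ax}-\theta_1(x)\},\qquad
\psi_2(\lambda)\equiv\sup_{y\in\Y}\{\ip{\lambda}{By-b}-\theta_2(y)\}.
\]
By Lines 1 and 2, $x_k$ attains $\psi_1(\tilde\lambda_k)$ and $y_k$ attains $\psi_2(\lambda_k)$. Since $\|\tilde\lambda_k-\lambda_k\|=Q_k$, the usual KKT residual of $(x_k,y_k,\lambda_k)$ is at most $P_k+\|A\|Q_k$. We use the familiar primal and dual Douglas--Rachford forms of ADMM (see \cite{eb,dy}):
\[
\begin{array}{l|cc|cccc|cc}
 & f & g(z) & a_k & z_k & p_k & q_k & h_k & G\\ \hline
\text{Assumption \ref{as:lip}} & \theta_1 & \psi_2^*(-z) & x_k & b-By_k & \tilde\lambda_k & -\lambda_k & 1/\beta_k & 2M\\
\text{Assumption \ref{as:compact}} & \psi_1 & \psi_2(z) & \tilde\lambda_k & \lambda_k & Ax_k & By_k-b & \beta_k & \mathrm{diam}(A\X)+D_0
\end{array}
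\]
In both rows $f$ and $g$ are closed proper convex functions. With $r_k\equiv a_k-z_k$ and $d_k\equiv p_k+q_k$, we have for $k\ge1$
\begin{equation}\label{eq:normal}
p_k\in\partial f(a_k),\quad q_k\in\partial g(z_k),\quad z_k=z_{k-1}-h_kd_k,\quad q_k=q_{k-1}+r_k/h_k,
\end{equation}
and $E_k=h_k\|d_k\|^2+\|r_k\|^2/h_k$. The function $f$ is finite, and \emph{any two of its subgradients differ by at most $G$}. The KKT point gives $z_*$ and $q_*\in\partial g(z_*)$ with $-q_*\in\partial f(z_*)$ and $\|q_0-q_*\|\le G$. In particular $z_*$ minimizes $F\equiv f+g$, and we write $F_*=F(z_*)$.

In the first row, $g(b-By)\le\theta_2(y)$ for $y\in\Y$, with equality at $y_*$ and at $y_k$ for $k\ge1$. Hence, under Assumption \ref{as:lip}, $F_*=\theta(u_*)$ and
\begin{equation}\label{eq:errF}
F(z_k)=\theta_1(b-By_k)+\theta_2(y_k),\qquad \Err_\rho(u_k)\le F(z_k)-F_*+(M+\rho)P_k .
\end{equation}

\section{Main Results of Convergence Rates}
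We begin with the effect of one iteration. Put $h_0=h_1$ and define
\[
\ell_k\equiv f(a_k)+g(z_k)-\ip{p_k}{r_k},\qquad X_k\equiv h_k\|d_k\|^2,\qquad
\Psi_k\equiv\|z_k-z_*\|^2+h_k^2\|q_k-q_*\|^2 .
\]
Thus $\ell_k$ is a Lagrangian value and $0\le X_k\le E_k$. Let $\kappa_k\equiv h_k/h_{k-1}-1$.

\begin{lemma}\label{lem:energy}
For any positive sequence $(h_k)$ and all $k\ge2$,
\begin{align}
E_k-E_{k-1}+\kappa_k(\ell_k-\ell_{k-1})+\kappa_k(X_k-X_{k-1})&\le\frac{\kappa_k^2}{4(1+\kappa_k)}E_{k-1},\label{eq:energy}\\
E_k&\le h_k\big(G+\|d_{k-1}\|\big)^2.\label{eq:wall}
\end{align}
For all $k\ge1$,
\begin{equation}\label{eq:fejer}
\Psi_k\le\Psi_{k-1}+(h_k^2-h_{k-1}^2)\|q_{k-1}-q_*\|^2 .
\end{equation}
\end{lemma}

Inequality \eqref{eq:fejer} is standard, and for $\kappa_k=0$ inequality \eqref{eq:energy} is the monotonicity found in \cite{hy15}. Inequality \eqref{eq:wall} makes the energy small when $h_k$ is small. Inequality \eqref{eq:energy} then keeps it small while $h_k$ grows by a large factor, provided that $\ell_k$ changes little. This leads to our main theorem.

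\begin{theorem}\label{thm:any}
Let $\beta>0$ and $\beta_k=\beta/w_k$. Under Assumptions \ref{as:kkt} and \ref{as:lip}, the following hold for every $t\ge2$ and $\rho>0$.
\begin{enumerate}[(i)]
\item The current iterate satisfies
\[
\Err_\rho(u_t)\le C\,\frac{\beta D_t^2+(M^2+\rho^2)/\beta}{t},\qquad
\beta_tP_t^2+\frac{Q_t^2}{\beta_t}\le C\,\frac{\beta D_t^2+M^2/\beta}{t^2}.
\]
\item $D_t^2\le C\big(D_0^2+(M/\beta)^2\log t\big)$. If the solution set of \eqref{eq:problem} is bounded, then $\sup_tD_t<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $y_0\in\Y$ and $B\Y$ has diameter $D$, then $\beta=M/D$ gives $\Err_{2M}(u_t)\le CMD/t$ for all $t\ge2$. This is the order of the bound in \cite{ohg} for the averaged iterate. The dual residual need not be small where $w_t$ is small. However, $w_t\ge1/16$ on at least half of the iterations between consecutive powers of two, and there the whole KKT residual is $O(1/t)$.
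\end{remark}

\subsection{Extension: Compact $\X$}
For a compact block we multiply the penalty by $w_k$ instead of dividing. The guarantee now concerns a prescribed iteration, and it depends only on the initial data.

\begin{theorem}\label{thm:compact}
Let $\beta>0$, $t\ge2$, and let $T$ be the largest power of two not exceeding $t$. Take $\beta_k=\beta\,w_k\,k/T$ for $k\le T$ and $\beta_k=\beta$ afterwards. Put $D=\mathrm{diam}(A\X)+D_0$. Under Assumptions \ref{as:kkt} and \ref{as:compact}, for every $\rho>0$,
\[
\beta P_t+Q_t\le C\,\frac{\beta D+\|\lambda_*\|}{t},\qquad
\Err_\rho(u_t)\le C\,\frac{\beta D^2+(\|\lambda_*\|^2+\rho^2)/\beta}{t}.
\]
\end{theorem}

Examples are linear programs with box constraints, semidefinite programs with bounded trace, and the problem of finding a common point of two convex sets, one of them compact.

\subsection{Extension: Sharp Objectives}
Let $\Y_*$ be the set of optimal $y$. Under Assumption \ref{as:lip}, we call the problem \emph{$\nu$-sharp} if
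\[
\theta_1(b-By)+\theta_2(y)-\theta(u_*)\ge\nu\,\dist(By,B\Y_*)\qquad\forall y\in\Y .
\]
By Hoffman's bound \cite{hoffman}, this holds for some $\nu>0$ when $\theta_1,\theta_2$ are piecewise linear and $\Y$ is a polyhedron.

We now repeat oscillations of a fixed length. Let $n$ be a power of two, $H>0$, $\alpha\in[-\frac12,1]$ and $k_0\ge1$. We say that $(h_k)$ performs an \emph{$(n,H,\alpha)$-cycle} from $k_0$ if
\begin{equation}\label{eq:cycle}
h_k=H\Big(1+\alpha\frac{k-k_0}{2n}\Big)\Big(\frac{s_k}{1+n}\Big)^4,\qquad s_k\equiv1+|k-k_0-n|,\qquad k_0\le k\le k_0+2n .
\end{equation}
The cycle starts at the value $H$ and ends at $(1+\alpha)H$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C_1$ with the following property. Let Assumptions \ref{as:kkt} and \ref{as:lip} hold, and let the problem be $\nu$-sharp. Choose $R>0$ with $R\ge D_0$, put $H=R/(2M)$, and choose a power of two $n\ge C_1(1+M/\nu)$. Take $1/\beta_k=Hw_kk/(2n)$ for $k\le2n$. Afterwards let $1/\beta_k$ perform consecutive $(n,2^{-j}H,-\frac12)$-cycles, $j=0,1,\ldots$ Then every iterate of cycle $j$ satisfies
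\[
\Err_\rho(u_k)\le C\,2^{-j}(M+\rho)R/n\qquad\forall\rho>0 .
\]
\end{theorem}

With the smallest admissible $n$, the bound is halved every $O(1+M/\nu)$ iterations. A fixed penalty can need order $(M/\nu)^2$ iterations for each halving; see Section \ref{sec:lowerproof}. The same quadratic improvement is obtained in \cite{ahll} by restarting from averages. Shrinking stepsizes geometrically under sharpness is classical for subgradient methods \cite{goffin}.

\subsection{Lower Bound: Monotone Penalties}
\begin{theorem}\label{thm:lower}
Let $(\beta_k)$ be any monotone positive sequence. Let $e(t)$ be the supremum of $\Err_1(u_t)$ over all problems and starting points that satisfy Assumptions \ref{as:kkt} and \ref{as:lip} with $m\le2$, $M\le1$ and $D_0\le1$. Then $\limsup_{t\to\infty}t^{3/4}e(t)>0$.
\end{theorem}

On the same class, Theorem \ref{thm:any} gives $e(t)=O(\log t/t)$ for $\beta_k=1/w_k$.

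\section{Summary and Future Work}
When one block is Lipschitz or has a compact domain, oscillating penalties give ADMM the rates usually associated with averaging, anchoring and restarts. In the Lipschitz case the optimal rate holds at every iteration, which no monotone penalty can achieve.

Our results concern exact subproblems. Whether a version of \eqref{eq:energy} survives the gradient noise of the stochastic method in \cite{ohg} remains open. We also do not know whether the logarithm in Theorem \ref{thm:any}(ii) is necessary. Finally, the absolute constants produced by our proof are large, and we have not tried to optimize them or the profile \eqref{eq:w}.

\section{Appendix}
We twice use the following scaling. For $c>0$, replacing $(f,g,p_k,q_k,h_k)$ by $(cf,cg,cp_k,cq_k,h_k/c)$ preserves \eqref{eq:normal} and $\Psi_k$. It multiplies $E_k$, $X_k$, $\ell_k$ and $G$ by $c$.

\subsection{Comparison with the Proximal Point Method}
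The subgradient inequalities at $a_k$ and $z_k$ give the first of the relations
\begin{equation}\label{eq:model}
F(z)\ge\ell_k+\ip{d_k}{z-z_k}\quad\forall z,\qquad\qquad F(z_k)\le\ell_k+G\|r_k\| .
\end{equation}
For the second, take $p\in\partial f(z_k)$ and note that $f(z_k)-f(a_k)+\ip{p_k}{r_k}\le\ip{p_k-p}{r_k}$. So $(z_k)$ is an inexact proximal point sequence for $F$, and we compare it with exact ones. Part (b) below is a version of the regularization estimates of Br\'ezis \cite{brezis} and G\"uler \cite{guler}.

\begin{lemma}\label{lem:shadow}
Fix $0\le l<t$ and a point $\hat z_l$. For $k>l$ let $\hat z_k=\hat z_{k-1}-h_kv_k$ with $v_k\in\partial F(\hat z_k)$ be the exact proximal iterates. Put $\tau=\sum_{l<k\le t}h_k$. Then
\begin{enumerate}[(a)]
\item $\|z_t-\hat z_t\|^2\le\|z_l-\hat z_l\|^2+2G\sum_{l<k\le t}h_k\|r_k\|$;
\item $\|v_t\|^2\le\|v\|^2+\|\hat z_l-z\|^2/\tau^2$ whenever $v\in\partial F(z)$.
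\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:model} and the subgradient inequality at $\hat z_k$, we have $\ip{d_k-v_k}{z_k-\hat z_k}\ge-G\|r_k\|$. Therefore
\[
\|z_{k-1}-\hat z_{k-1}\|^2=\|z_k-\hat z_k+h_k(d_k-v_k)\|^2\ge\|z_k-\hat z_k\|^2-2Gh_k\|r_k\|.
\]
Summing over $k$ gives (a).

(b) Monotonicity of $\partial F$ gives $\|v_{k+1}\|^2\le\ip{v_{k+1}}{v_k}$, so $\|v_k\|$ is nonincreasing. Since $F(\hat z_{i-1})\ge F(\hat z_i)+h_i\|v_i\|^2$, it follows that $F(\hat z_k)\ge F(\hat z_t)+\|v_t\|^2\sum_{k<i\le t}h_i$ for $l<k\le t$. We also have
\[
2h_k\big(F(\hat z_k)-F(z)\big)+h_k^2\|v_k\|^2\le\|\hat z_{k-1}-z\|^2-\|\hat z_k-z\|^2 .
\]
Sum over $l<k\le t$ and use $\sum_k\big(h_k^2+2h_k\sum_{k<i\le t}h_i\big)=\tau^2$. This gives
\[
\tau^2\|v_t\|^2+2\tau\big(F(\hat z_t)-F(z)\big)+\|\hat z_t-z\|^2\le\|\hat z_l-z\|^2 .
\]
The last two terms on the left add up to at least $2\tau\ip{v}{\hat z_t-z}+\|\hat z_t-z\|^2\ge-\tau^2\|v\|^2$.
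\end{proof}

\subsection{Proof of Lemma \ref{lem:energy}}
\begin{proof}
By scaling we may assume $h_k=1$. Write $\kappa=\kappa_k$. Primed letters refer to index $k$ and unprimed letters to index $k-1$. Let $\delta=(d'-d)-(r'-r)$. By \eqref{eq:normal},
\[
z'-z=-d',\qquad q'-q=r',\qquad a'-a=(r'-r)-d',\qquad p'-p=(d'-d)-r'=\delta-r .
\]
Define
\begin{align*}
S&=\ip{p'-p}{a'-a}+\ip{q'-q}{z'-z},\\
S_1&=f(a)-f(a')-\ip{p'}{a-a'}+g(z)-g(z')-\ip{q'}{z-z'}.
\end{align*}
Convexity gives $0\le S_1\le S$. Substitution gives $S=\ip{d'-d}{r'-r}-\ip{d'-d}{d'}-\ip{r'-r}{r'}$, that is,
\[
2S=\|d\|^2+\|r\|^2-E_k-\|\delta\|^2 .
\]
Since $h_{k-1}=1/(1+\kappa)$, we have $\|d\|^2+\|r\|^2=E_{k-1}+\kappa X_{k-1}-\kappa\|r\|^2$. Hence
\begin{equation}\label{eq:dE}
E_k-E_{k-1}=\kappa X_{k-1}-\kappa\|r\|^2-\|\delta\|^2-2S .
\end{equation}
The definition of $S_1$ gives $f(a')+g(z')-f(a)-g(z)=-\|d'\|^2+\ip{p'}{r'-r}-S_1$. Hence
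\begin{equation}\label{eq:dl}
\ell_k-\ell_{k-1}=-X_k-\ip{p'-p}{r}-S_1=-X_k+\|r\|^2-\ip{\delta}{r}-S_1 .
\end{equation}
By \eqref{eq:dE} and \eqref{eq:dl}, the left side of \eqref{eq:energy} equals
\[
-\|\delta\|^2-\kappa\ip{\delta}{r}-(2S+\kappa S_1).
\]
As $\kappa>-1$, we have $2S+\kappa S_1\ge0$. The remaining terms are at most $\kappa^2\|r\|^2/4$, and $\|r\|^2\le E_{k-1}/(1+\kappa)$. This proves \eqref{eq:energy}.

Monotonicity of $\partial g$ gives $\ip{d'}{r'}\le0$. Thus $E_k\le\|d'-r'\|^2=\|p'-p+d\|^2\le(G+\|d\|)^2$, which is \eqref{eq:wall}.

Finally, for $k\ge1$, monotonicity with respect to the KKT point gives
\[
0\le\ip{p'+q_*}{a'-z_*}+\ip{q'-q_*}{z'-z_*}=\ip{d'}{z'-z_*}-\ip{q'-q_*}{r'}+\ip{d'}{r'} .
\]
Using $z=z'+d'$ and $q=q'-r'$, we get $\|z-z_*\|^2+\|q-q_*\|^2-\Psi_k\ge\|d'-r'\|^2\ge0$. This is \eqref{eq:fejer}.
\end{proof}

\subsection{The Effect of One Cycle}
Consider a cycle \eqref{eq:cycle}. For $k_0<k\le k_0+2n$,
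\[
1+\kappa_k=\Big(1+\frac{\alpha}{2n+\alpha(k-1-k_0)}\Big)\Big(\frac{s_k}{s_{k-1}}\Big)^4 .
\]
The denominator in the first factor is at least $n$. We have $s_{k-1}=s_k+1$ up to the midpoint, where $s_k=1$, and $s_{k-1}=s_k-1$ after it. Since $s_k\le2n$, it follows that
\begin{equation}\label{eq:kappa}
h_k\asymp H(s_k/n)^4,\qquad 1+\kappa_k\ge\tfrac1{32},\qquad|\kappa_k|\lesssim s_k^{-1},\qquad|\kappa_{k+1}-\kappa_k|\lesssim s_k^{-2},
\end{equation}
the last for $k_0<k<k_0+2n$.

The next lemma says that a cycle pulls the energy towards a level $\Lambda$ of order $n^{-2}$.

\begin{lemma}\label{lem:cycle}
Suppose that $(h_k)$ performs an $(n,H,\alpha)$-cycle from $k_0$. Let $R\ge\dist(z_{k_0},\arg\min F)$ and $\Lambda=(R^2/H+HG^2)/n^2$. Then
\begin{align}
E_k+\frac{F(z_k)-F_*}{n}&\lesssim E_{k_0}+\Lambda\qquad\text{for }k_0\le k\le k_0+2n,\label{eq:during}\\
E_{k_0+2n}&\lesssim\Lambda^{1/4}(E_{k_0}+\Lambda)^{3/4}+n^{-4}E_{k_0}.\label{eq:after}
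\end{align}
\end{lemma}
\begin{proof}
By scaling we may assume $H=1$, so that $R,G\le n\sqrt\Lambda$. Let $\bar E$ be the maximum of $\Lambda$ and of all $E_k$ in the cycle. Put
\[
\gamma=(\Lambda\bar E)^{1/4},\qquad\Gamma=\gamma\sqrt{\bar E}=\Lambda^{1/4}\bar E^{3/4},\qquad\text{so that}\quad\Lambda\le\gamma^2\le\Gamma\le\bar E .
\]
Let $c=k_0+n$ be the midpoint and write $n=2^I$. For $0\le i\le I$ define the scale $\sigma_i=2^{-i}$, the time $t_i=c-n\sigma_i$, and the window $W_i=\{k:|k-c|\le n\sigma_i\}$. On $W_i$ we have $h_k\lesssim\sigma_i^4$ and $\|r_k\|\le\sqrt{h_k\bar E}$. Consequently
\begin{equation}\label{eq:window}
\max_{k\in W_i}G\|r_k\|\lesssim n\gamma^2\sigma_i^2,\qquad
\sum_{k\in W_i}h_k\lesssim n\sigma_i^5,\qquad
G\sum_{k\in W_i}h_k\|r_k\|\lesssim n^2\gamma^2\sigma_i^7 .
\end{equation}
For $i<I$ we also have $\sum_{t_i<k\le t_{i+1}}h_k\gtrsim n\sigma_i^5$.

\emph{Step 1: in each window the iterates stay near a point with a controlled subgradient.}
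Let $\bar z_0$ be the minimizer of $F$ nearest to $z_{k_0}$, and let $\bar v_0=0$. For $i<I$, run the exact proximal iteration from the point $z_{t_i}$ at time $t_i$ until time $t_{i+1}$. Call the final point $\bar z_{i+1}$ and the final subgradient $\bar v_{i+1}\in\partial F(\bar z_{i+1})$. Then
\[
\|z_{t_i}-\bar z_i\|\lesssim n\gamma\sigma_i^{7/2}\qquad(0\le i\le I).
\]
For $i=0$ this holds because $R\le n\gamma$. For $i>0$ it follows from Lemma \ref{lem:shadow}(a) and \eqref{eq:window}.

Lemma \ref{lem:shadow}(b), with $(z,v)=(\bar z_i,\bar v_i)$, now gives $\|\bar v_{i+1}\|\le\|\bar v_i\|+C\gamma\sigma_i^{-3/2}$. Summing this geometric series gives the first bound in
\begin{equation}\label{eq:anchor}
\|\bar v_i\|\lesssim\gamma\sigma_i^{-3/2},\qquad\qquad\max_{k\in W_i}\|z_k-\bar z_i\|\lesssim n\gamma\sigma_i^{7/2}.
\end{equation}
For the second, run the exact proximal iteration from the point $\bar z_i$ at time $t_i$. By Lemma \ref{lem:shadow}(b), its subgradients have norm at most $\|\bar v_i\|$. During $W_i$ it therefore moves by at most $\|\bar v_i\|\sum_{k\in W_i}h_k\lesssim n\gamma\sigma_i^{7/2}$. By Lemma \ref{lem:shadow}(a) and \eqref{eq:window}, $z_k$ stays within $Cn\gamma\sigma_i^{7/2}$ of it.

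\emph{Step 2: the Lagrangian is nearly constant around the midpoint.}
Let $W_i'=\{k\in W_i:|k-c|\ge n\sigma_i/2\}$ for $i<I$, and let $W_I'=W_I$. These sets cover the cycle. On $W_i'$ we have $s_k\asymp n\sigma_i$, and hence $\|d_k\|\lesssim\sqrt{\bar E}\,\sigma_i^{-2}$. By \eqref{eq:model}, \eqref{eq:window} and \eqref{eq:anchor}, every $k\in W_i'$ satisfies
\begin{align*}
\ell_k-F(\bar z_i)&\le\|d_k\|\,\|z_k-\bar z_i\|\lesssim n\Gamma\sigma_i^{3/2},\\
F(\bar z_i)-\ell_k&\le\|\bar v_i\|\,\|z_k-\bar z_i\|+G\|r_k\|\lesssim n\gamma^2\sigma_i^2\le n\Gamma\sigma_i^{3/2}.
\end{align*}
So $\ell_k$ varies by at most $Cn\Gamma\sigma_i^{3/2}$ on $W_i'$. The sets $W_i'$ and $W_{i+1}'$ share the index $t_{i+1}$, and $c\in W_I'$. Summing over the finer scales gives, throughout the cycle,
\begin{equation}\label{eq:flat}
|\ell_k-\ell_c|\lesssim n\Gamma\,(s_k/n)^{3/2}.
\end{equation}
Since $F(\bar z_0)=F_*$, the case $i=0$ also gives $\ell_{k_0}-F_*\lesssim n\Gamma$. Together with \eqref{eq:model}, \eqref{eq:window} and \eqref{eq:flat}, this shows that throughout the cycle
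\begin{equation}\label{eq:gap}
F(z_k)-F_*\lesssim n\Gamma .
\end{equation}

\emph{Step 3: the energy grows by at most a constant factor, up to a term of order $\Gamma$.}
Let $k_0\le l<t\le k_0+2n$. Summation by parts gives
\[
\sum_{k=l+1}^t\kappa_k(\ell_k-\ell_{k-1})=\kappa_t(\ell_t-\ell_c)-\kappa_{l+1}(\ell_l-\ell_c)-\sum_{k=l+1}^{t-1}(\kappa_{k+1}-\kappa_k)(\ell_k-\ell_c).
\]
By \eqref{eq:kappa} and \eqref{eq:flat}, its absolute value is at most $C\Gamma\big(1+n^{-1/2}\sum_ks_k^{-1/2}\big)\lesssim\Gamma$. Now sum \eqref{eq:energy} over $l<k\le t$, and sum the terms in $X_k$ by parts as well:
\[
E_t+\kappa_tX_t\le E_l+\kappa_{l+1}X_l+\sum_{k=l+1}^{t-1}(\kappa_{k+1}-\kappa_k)X_k+8\sum_{k=l}^{t-1}\kappa_{k+1}^2E_k+C\Gamma .
\]
Since $0\le X_k\le E_k$, the left side is at least $E_t/32$. Thus \eqref{eq:kappa} yields
\[
E_t\lesssim E_l+\Gamma+\sum_{k=l}^{t-1}s_k^{-2}E_k .
\]
Over the whole cycle $\sum_ks_k^{-2}\le4$. The discrete Gronwall inequality therefore gives
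\begin{equation}\label{eq:stable}
E_t\lesssim E_l+\Gamma .
\end{equation}

\emph{Step 4: conclusion.}
Taking $l=k_0$ in \eqref{eq:stable} gives $\bar E\lesssim E_{k_0}+\Lambda^{1/4}\bar E^{3/4}$. By Young's inequality, $\bar E\lesssim E_{k_0}+\Lambda$. With \eqref{eq:gap}, this proves \eqref{eq:during}.

Next, \eqref{eq:wall} implies $\|d_k\|\le G+\|d_{k-1}\|$. Hence at the midpoint
\[
E_c\le h_c\big(nG+\|d_{k_0}\|\big)^2\lesssim n^{-2}G^2+n^{-4}E_{k_0}\le\Gamma+n^{-4}E_{k_0}.
\]
Taking $l=c$ in \eqref{eq:stable} and using $\Gamma\lesssim\Lambda^{1/4}(E_{k_0}+\Lambda)^{3/4}$ proves \eqref{eq:after}.
\end{proof}

We now chain cycles of doubling length.

\begin{lemma}\label{lem:doubling}
Let $\alpha\in\{0,1\}$, $H_k=H_1k^\alpha$ and $h_k=H_kw_k$. Put $R_t=\max_{0\le k\le t}\|z_k-z_*\|$. For all $t\ge2$,
\begin{align}
t^2E_t+t\big(F(z_t)-F_*\big)&\lesssim R_t^2/H_t+H_tG^2,\label{eq:rate}\\
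R_t^2\le\max_{k\le t}\Psi_k&\lesssim R_0^2+G^2\sum_{j\ge1:\ 2^j\le t}H_{2^j}^2 .\label{eq:radius}
\end{align}
\end{lemma}
\begin{proof}
For each $j\ge1$, the sequence performs an $(n_j,H_{2^j},\alpha)$-cycle from $2^j$, with $n_j=2^{j-1}$. Let $\Lambda_j$ be the quantity of Lemma \ref{lem:cycle} for this cycle, with $R=R_{2^j}$. Then $\Lambda_{j+1}\ge\Lambda_j/8$.

By \eqref{eq:fejer} and $h_1\le h_2\le2h_1$, we have $\Psi_1,\Psi_2\le4\Psi_0\le4(R_0^2+H_1^2G^2)$. Also
\[
h_2E_2=\|z_2-z_1\|^2+h_2^2\|q_2-q_1\|^2\lesssim\Psi_0,
\]
so $E_2\lesssim\Lambda_1$. If $\Lambda_1=0$, then \eqref{eq:fejer} gives $\Psi_k=0$ for all $k$ and there is nothing to prove. Otherwise let $\varepsilon_j=E_{2^j}/\Lambda_j$. By \eqref{eq:after},
\begin{equation}\label{eq:recursion}
\varepsilon_{j+1}\le C(1+\varepsilon_j)^{3/4}+Cn_j^{-4}\varepsilon_j .
\end{equation}
After an absolute number of cycles we have $Cn_j^{-4}\le\frac12$. As the first term is sublinear, $\sup_j\varepsilon_j\lesssim1$. Now \eqref{eq:during} gives \eqref{eq:rate}, and it gives $E_k\lesssim\Lambda_j$ throughout cycle $j$.

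For \eqref{eq:radius}, note that $q_k-q_*=d_k-(p_k+q_*)$, so $\|q_k-q_*\|^2\le2E_k/h_k+2G^2$. By \eqref{eq:fejer} and \eqref{eq:kappa}, the increase of $\Psi_k$ within cycle $j$ is at most
\[
C\sum_k|\kappa_k|\big(h_{k-1}E_{k-1}+h_{k-1}^2G^2\big)\lesssim H_{2^j}\Lambda_j+H_{2^j}^2G^2\lesssim4^{-j}R_{2^j}^2+H_{2^j}^2G^2 .
\]
So $\Psi_j^*=\max_{k\le2^j}\Psi_k$ satisfies $\Psi_{j+1}^*\le(1+C4^{-j})\Psi_j^*+CH_{2^j}^2G^2$. Since $\prod_j(1+C4^{-j})\lesssim1$, this proves \eqref{eq:radius}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}
\begin{proof}
Use the first row of the table, and Lemma \ref{lem:doubling} with $\alpha=0$ and $H_1=1/\beta$. Then $R_t=D_t$ and $G=2M$. Put $K=\beta D_t^2+M^2/\beta$.

(i) Inequality \eqref{eq:rate} gives $E_t\lesssim K/t^2$ and $F(z_t)-F_*\lesssim K/t$. Since $\beta_t\ge\beta$,
\[
(M+\rho)P_t\lesssim\frac{(M+\rho)\sqrt{K/\beta}}{t}\lesssim\frac{K+\rho^2/\beta}{t}.
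\]
The bound on $\Err_\rho(u_t)$ follows from \eqref{eq:errF}.

(ii) The first claim is \eqref{eq:radius}. It implies $F(z_t)-F_*=O(\log t/t)$. By \eqref{eq:errF}, the iterates $y_t$, $t\ge1$, lie in one sublevel set of the convex function $\theta_1(b-By)+\theta_2(y)$ on $\Y$. A closed convex function with a nonempty bounded set of minimizers has bounded sublevel sets. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compact}}
\begin{proof}
Use the second row of the table, and Lemma \ref{lem:doubling} with $\alpha=1$ and $H_1=\beta/T$. Then $G=D$, $R_0=\|\lambda_*\|$ and $H_T=\beta$. Put $K=\|\lambda_*\|+\beta D$. The sum in \eqref{eq:radius} is geometric, so $\max_{k\le T}\Psi_k\lesssim K^2$. Then \eqref{eq:rate} gives $E_T\lesssim K^2/(\beta T^2)$.

After time $T$ the penalty is constant, so $E_k$ and $\Psi_k$ do not increase, by Lemma \ref{lem:energy}. As $t<2T$, we obtain $\beta P_t+Q_t\lesssim K/t$ and $\|\lambda_t\|\lesssim K$.

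Since $x_t$ attains $\psi_1(\tilde\lambda_t)$ and $y_t$ attains $\psi_2(\lambda_t)$,
\[
\theta(u_t)-\theta(u_*)\le\ip{\tilde\lambda_t}{A(x_t-x_*)}+\ip{\lambda_t}{B(y_t-y_*)}\le\|\lambda_t\|P_t+DQ_t .
\]
Therefore $\Err_\rho(u_t)\lesssim(K+\rho)K/(\beta t)\lesssim(K^2+\rho^2)/(\beta t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Use the first row of the table, so that $H=R/G$. Let $k_j=2n(j+1)$ be the start of cycle $j$. Put $\Lambda_j=2^{1-j}GR/n^2$ and $\varepsilon_j=E_{k_j}/\Lambda_j$. This $\Lambda_j$ is the quantity of Lemma \ref{lem:cycle} for cycle $j$ with distance bound $2^{-j}R$.

Every point of $b-B\Y_*$ minimizes $F$. Hence sharpness and \eqref{eq:errF} give
\begin{equation}\label{eq:sharp}
\dist(z_k,\arg\min F)\le\big(F(z_k)-F_*\big)/\nu .
\end{equation}
We show by induction that $\varepsilon_j\le K$ and $\dist(z_{k_j},\arg\min F)\le2^{-j}R$, for an absolute constant $K$.

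Apply Lemma \ref{lem:doubling} with $\alpha=1$ to the first $2n$ iterations. It gives $\varepsilon_0\lesssim1$ and $F(z_{2n})-F_*\lesssim GR/n$. By \eqref{eq:sharp}, the case $j=0$ holds if $K$ and $C_1$ are large enough.

Suppose that the claim holds for $j$. Then \eqref{eq:after} gives \eqref{eq:recursion} with $n_j=n$. For $C_1$ large we have $Cn^{-4}\le\frac12$. We fix $K$ so large that $C(1+K)^{3/4}\le K/2$, and obtain $\varepsilon_{j+1}\le K$. By \eqref{eq:during}, throughout cycle $j$,
\[
F(z_k)-F_*\lesssim2^{-j}GR/n,\qquad P_k\le\sqrt{h_kE_k}\lesssim2^{-j}R/n .
\]
The constants here do not depend on $C_1$. For $C_1$ large, \eqref{eq:sharp} therefore gives $\dist(z_{k_{j+1}},\arg\min F)\le2^{-j-1}R$. This completes the induction. The theorem follows from the last display and \eqref{eq:errF}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}
\begin{proof}
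Let $h_k=1/\beta_k$. Since $M\le1$, we have $\Err_1(u_t)\ge F(z_t)-F_*$. We use two instances, both with $\Y=\R$, $\theta_2=0$ and $b=0$.

\emph{A slope.} Let $m=1$, $B=-1$, $y_0=1$ and $\theta_1(x)=\mu|x|$, where $\mu=\min\{1,1/(2\tau_t)\}$ and $\tau_t=\sum_{k=1}^th_k$. Then $\lambda_k=0$ for all $k$, and $y_t=1-\mu\tau_t\ge\frac12$. Hence
\begin{equation}\label{eq:slope}
e(t)\ge\min\{\tfrac12,\,1/(4\tau_t)\}.
\end{equation}

\emph{A rotation.} Let $m=2$, $By=-(y,0)$ and $\omega=(\sin\phi,\cos\phi)$, where $\phi\in(0,\pi/2)$. For $|\zeta_0|\le\frac12$ define
\[
\theta_1(x)=\tfrac12|\ip{\omega}{x}|+\ip{(0,\zeta_0)}{x}.
\]
This function is $1$-Lipschitz, $y_*=0$, and $F(z_k)-F_*=\frac12|y_k|\sin\phi$. Write $q_k=(0,\zeta_k-\zeta_0)$ and put $\xi_k=(y_{k-1}/h_k)\sin\phi-\zeta_{k-1}\cos\phi$. If $|\xi_k|\le\frac12$, then \eqref{eq:normal} is solved by $p_k=\xi_k\omega+(0,\zeta_0)$, with $\ip{\omega}{a_k}=0$ and
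\begin{equation}\label{eq:rotation}
\begin{pmatrix}y_k/h_k\\ \zeta_k\end{pmatrix}
=\cos\phi\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}
\begin{pmatrix}y_{k-1}/h_k\\ \zeta_{k-1}\end{pmatrix}.
\end{equation}
For a solution of this linear recursion, put $N_k=\|(y_k/h_k,\zeta_k)\|$ and $N_k^-=\|(y_{k-1}/h_k,\zeta_{k-1})\|$. Then $N_k=N_k^-\cos\phi$ and $|\xi_k|\le N_k^-$. So the solution is an ADMM trajectory as long as $N_k^-\le\frac12$.

Take $\sin^2\phi=1/(2t)$, so that $\cos^{2t}\phi\ge\frac12$. Let $c_0=\frac14\min\{1,1/h_1\}$.

Suppose first that $(h_k)$ is nonincreasing. Then $N_{k-1}\le N_k^-$. Prescribe $(y_t,\zeta_t)=(c_0h_t,0)$ and solve \eqref{eq:rotation} backwards. Then $N_0$ and all $N_k^-$ with $k\le t$ are at most $\sqrt2c_0$. This gives an admissible instance and starting point, and so $e(t)\ge c_0h_t/\sqrt{8t}$. If $e(t)=o(t^{-3/4})$, then $h_t=o(t^{-1/4})$ and $\tau_t=o(t^{3/4})$. This contradicts \eqref{eq:slope}.

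Suppose next that $(h_k)$ is nondecreasing. Then $N_k^-\le N_{k-1}$. The two initial states $(y_0,\zeta_0)=(c_0h_1,0)$ and $(0,c_0)$ are therefore admissible, follow \eqref{eq:rotation}, and end with $|\zeta_t|\le c_0$. The linear map $(y_0,\zeta_0)\mapsto(y_t,\zeta_t)$ has determinant $\cos^{2t}\phi\ge\frac12$. Hence one of the two trajectories has $|y_t|\ge c_0h_1/4$, and $e(t)\ge c_0h_1/(8\sqrt{2t})$.
\end{proof}

The rotation instance is $\nu$-sharp with $\nu=\frac12\sin\phi$. For a fixed penalty and $0<N_0\le\frac12$, recursion \eqref{eq:rotation} gives $N_k=N_0\cos^k\phi$. For small $\phi$, each halving of the amplitude of the error thus takes order $\nu^{-2}$ iterations, as stated after Theorem \ref{thm:sharp}.

\end{document}
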